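# A short proof of the Wiens–Zheng limit theorem for *M*-estimators of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, redescending *M*-estimators, shape matrices, Newton–Raphson iteration, asymmetry.

*AMS subject classifications:* Primary 62H12; secondary 62F12, 62F35.

## ABSTRACT

Wiens and Zheng (1986) gave the limit law of Newton–Raphson *M*-estimators of location and normalized scatter, when the density is elliptical inside an ellipsoid and arbitrary outside it. A short, self-contained proof of their theorem is presented. The nonsingularity criterion and the limiting covariance are read off from one identity, obtained by changing signs of coordinates. The proof allows any consistent starting value and piecewise smooth weights supported in the ellipsoid. If the ellipsoid is the whole space, the usual integrability condition is assumed. A consistent starting value is also constructed, under the smoothness, nonconstancy and mass conditions of the original model.

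## RÉSUMÉ

On donne une preuve courte du théorème limite de Wiens et Zheng (1986) pour les *M*-estimateurs de position et de dispersion, la densité n'étant elliptique qu'à l'intérieur d'un ellipsoïde. La preuve admet toute valeur initiale convergente et des poids réguliers par morceaux, nuls hors de l'ellipsoïde. Si celui-ci est l'espace entier, on impose la condition d'intégrabilité usuelle. On construit aussi une valeur initiale convergente sous les hypothèses du modèle original.

## 1. INTRODUCTION AND SUMMARY

Maronna (1976) and Huber (1977) studied *M*-estimators of multivariate location and scatter. Collins (1976) showed that a redescending estimator of univariate location, computed by Newton's method, remains consistent and asymptotically normal when the tails are asymmetric; see also Clarke (1986) on the convergence of the iteration. Wiens and Zheng (1986) obtained the corresponding result for a location vector and a normalized scatter matrix. This is their Theorem 4.1. Their proof expresses the Jacobian through Kronecker products and duplication and commutation matrices. It then evaluates a matrix of fourth moments, inverts the expected Jacobian and multiplies out a sandwich formula. For the passage to the limit they refer to Wiens (1982).

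Other derivations of such covariances are available for fully elliptical laws. Tyler (1982, 1983) found a two-constant form for the covariance of an equivariant scatter estimator, and showed that one constant disappears on normalization; see also Frahm (2009) and Lopuhaä (2024). Martín and Marín (2026) carry out the calculation for a redescending estimator. Closest to our treatment is that of Dümbgen, Pauly and Schweizer (2015, Section 6.3). For monotone scores, they regard the Jacobian as an operator on symmetric matrices, and evaluate it on scalar and trace-free matrices from the fourth moments of a random rotation.

In this paper the multiples of the scatter matrix are discarded *before* any fourth moment is calculated. Only an off-diagonal moment is then needed, and it is found by changing signs. The same identity gives both the Jacobian and the covariance. The Jacobian acts as a scalar on each component of the score, so that there is no matrix to invert. Finally, one estimate shows that the iteration converges and gives the expansion of its limit. It requires no uniform law of large numbers, fixed-point theorem or preliminary rate of convergence.

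Section 2 describes the model. Section 3 constructs a consistent starting value, so that no result of Wiens and Zheng has to be assumed; a reader who grants such a value may omit it. The theorem is stated in Section 4, together with the integrability condition needed when the region of symmetry is unbounded. It is proved in the Appendix.

## 2. THE MODEL

Let $X,X_1,\dots,X_n$ be independent vectors in $\mathbb R^m$, $m>1$, with common law $P$ and density $p$. Let $\mathcal S$ be the space of symmetric $m\times m$ matrices. For $\theta=(t,V)\in\mathbb R^m\times\mathcal S$ with $V$ positive definite, put
$$q(x;\theta)=(x-t)^\top V^{-1}(x-t).$$
The true value is $\theta_0=(\mu,\Sigma)$, and we write
$$Z=X-\mu,\qquad Y=\Sigma^{-1/2}Z,\qquad Q=|Y|^2 .$$

Let $\tau$ be a linear functional on matrices which is positive on positive definite matrices, for example the trace. As in Wiens and Zheng (1986, Section 4), the scale is fixed by $\tau(\Sigma)=1$. For a given $r\in(0,\infty]$ we assume:

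**(H1)** On $\{x: q(x;\theta_0)\le r^2\}$ the density has the form $p(x)=g_0\big(q(x;\theta_0)^{1/2}\big)$.

In Section 3 only, we also assume:

**(H2)** The density $p$ is continuously differentiable, $g_0$ is nonconstant on $(a,r)$ for every $a<r$, and $P(Q<r^2)>\frac12$.

The contamination model of Wiens and Zheng satisfies (H1). Under their bound on the contamination it satisfies (H2) as well, by their (C1) and (3.1).

## 3. A CONSISTENT STARTING VALUE

We use the minimum distance method (Wolfowitz 1957) on a sequence of compact sets. The device is in the spirit of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

**THEOREM 3.1.** *There is an estimator $\hat\theta_1$ which converges in probability to $\theta_0$ whenever (H1) and (H2) hold.*

*Proof.* For $\xi=(t,V,g)$, with $g$ a function on $[0,1]$, put $q_\xi=q(\cdot\,;t,V)$ and $E_\xi=\{q_\xi<1\}$. Let $f_\xi=g(q_\xi^{1/2})$ on $E_\xi$, and $f_\xi=0$ elsewhere. Let $K_k$ consist of those $\xi$ for which $|t|$, $\|V\|$, $\|V^{-1}\|$, $\sup|g|$ and the Lipschitz constant of $g$ are at most $k$, and
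$$\int f_\xi\ge\frac12+\frac1k,\qquad |g(1)-g(s)|\ge\frac{1-s}{k}\quad\text{for }1-\frac1k\le s\le1. \tag{3.1}$$
By the Arzelà–Ascoli theorem, $K_k$ is compact when $g$ is given the uniform norm. Say that $\xi\in\bigcup_k K_k$ *fits* if $f_\xi=p$ on $E_\xi$. By (H2) there is $\rho<r$ with $P(Q<\rho^2)>\frac12$ and $g_0'(\rho)\ne0$. Then $\xi_0=(\mu,\rho^2\Sigma,g_0(\rho\,\cdot))$ lies in some $K_k$ and fits.

We claim that every $\xi$ which fits has $(t,V/\tau(V))=\theta_0$. Suppose not. The gradients of $q_\xi$ and $q_{\xi_0}$ cannot then be everywhere parallel. Indeed, with $y=\Sigma^{-1}(x-\mu)$, this would make $V^{-1}\Sigma y+V^{-1}(\mu-t)$ parallel to $y$ for all $y$. Since $m>1$, that forces $t=\mu$ and $V^{-1}\Sigma$ scalar. Being affine in $x$, the gradients are therefore independent on a dense open set.

The open convex set $O=E_\xi\cap E_{\xi_0}$ is nonempty, because both ellipsoids have probability greater than $\frac12$. On $O$, $p$ is a function of $q_\xi$ and also of $q_{\xi_0}$, so $\nabla p=0$ wherever their gradients are independent. Hence $p$ is constant on $O$. A boundary point of $O$ lies on the boundary of one of the two ellipsoids. The function $g$ belonging to that ellipsoid is then constant near $1$, contrary to (3.1). This proves the claim.

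With $R$ ranging over the orthants $(-\infty,x]$, put
$$\Delta(P,\xi)=\sup_R\Big|P(R\cap E_\xi)-\int_R f_\xi\Big|.$$
This is continuous in $\xi$, and vanishes exactly when $\xi$ fits. Fix a dense sequence in each nonempty $K_k$, and let $P_n$ be the empirical law. Take the least $k$ whose sequence has a member with $\Delta(P_n,\xi)\le n^{-1/4}$. For the first such member $\xi_n=(t,V,g)$, put $\hat\theta_1=(t,V/\tau(V))$. If there is none, use a fixed default value.

Intersections of orthants with ellipsoids pick out at most polynomially many subsets of $n$ points. For such a class, the inequality of Vapnik and Chervonenkis (1971) bounds the probability that $\sup|P_n-P|>\eta$ by a polynomial in $n$ times $e^{-n\eta^2/8}$, provided $n\eta^2\ge 2$. Hence, with probability tending to one,
$$|\Delta(P_n,\xi)-\Delta(P,\xi)|\le\tfrac12n^{-1/4}\quad\text{for all }\xi.$$

Let $k_0$ be the least $k$ for which $K_k$ has a member that fits. By compactness, $\Delta(P,\cdot)$ is bounded away from zero on the earlier sets. So, with probability tending to one, $k_0$ is selected and $\Delta(P,\xi_n)\le2n^{-1/4}$. By compactness and the claim, $\Delta(P,\cdot)$ is also bounded away from zero on the part of $K_{k_0}$ where $|(t,V/\tau(V))-\theta_0|\ge\eta$, for each $\eta>0$. Consistency follows. ∎

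## 4. THE ESTIMATORS AND THEIR LIMIT LAW

### 4.1. *The Estimating Equations.*

Let $a_0,a_1$ be continuous, piecewise continuously differentiable functions on $[0,\infty)$ which vanish beyond $r^2$. At a corner, $a_j'$ denotes either one-sided derivative. With $z=x-t$ and $q=q(x;\theta)$, define $\psi=(\psi_0,\psi_1)$ by
$$\psi_0(x;\theta)=a_0(q)\,z,\qquad \psi_1(x;\theta)=a_1(q)\{zz^\top-\tau(zz^\top)V\}.$$
Put $F_n(\theta)=n^{-1}\sum_i\psi(X_i;\theta)$. A dot denotes the derivative in $\theta$ given by the chain rule; it is a linear operator on $\mathbb R^m\times\mathcal S$.

The estimator $\hat\theta=(\hat\mu,\hat\Sigma)$ is the limit of the iteration
$$\theta_{k+1}=\theta_k-\dot F_n(\theta_k)^{-1}F_n(\theta_k),\qquad\theta_1=\hat\theta_1, \tag{4.1}$$
when the iteration is defined and converges. Otherwise $\hat\theta=\hat\theta_1$.

### 4.2. *The Limit Theorem.*

Put $J=\mathscr E\,\dot\psi(X;\theta_0)$ and
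$$\alpha=\mathscr E[2Y_1^2a_0'(Q)+a_0(Q)],\qquad\beta=\mathscr E[Y_1^2a_1(Q)],\qquad\gamma=\mathscr E[Y_1^2Y_2^2a_1'(Q)],$$
$$\alpha_1=\mathscr E[Y_1^2a_0^2(Q)],\qquad\gamma_1=\mathscr E[Y_1^2Y_2^2a_1^2(Q)].$$
We use the following condition.

**(H3)** These expectations converge absolutely, term by term, and $\sup_{|\theta-\theta_0|\le\delta_0}\|\dot\psi(X;\theta)\|$ is integrable for some $\delta_0>0$.

For $r<\infty$ this holds automatically, since all the functions involved are bounded.

Write $\sigma_{ij}$ for the entries of $\Sigma$ and $\sigma_i$ for its columns. Let $e_1,\dots,e_m$ be the standard basis, and put $T_{ij}=\tau(e_ie_j^\top+e_je_i^\top)$.

**THEOREM 4.1** (Wiens and Zheng 1986). *Assume (H1), and if $r=\infty$ assume (H3). Then $J$ is nonsingular if and only if*
$$\alpha\ne0,\qquad\beta\ne0,\qquad\beta+2\gamma\ne0 .$$
*Suppose that these conditions hold, and let $\hat\theta_1$ be any consistent estimator of $\theta_0$. Then (4.1) converges to a zero of $F_n$ with probability tending to one, and*
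$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\left(\frac{\psi_0(X_i;\theta_0)}{\alpha},\ \frac{\psi_1(X_i;\theta_0)}{\beta+2\gamma}\right)+o_P(1). \tag{4.2}$$
*The limit law is normal with mean zero, and its location and scatter components are independent. The location component has covariance $(\alpha_1/\alpha^2)\Sigma$. The $(i,k)$ and $(j,l)$ entries of the scatter component have covariance*
$$\begin{aligned}\frac{\gamma_1}{(\beta+2\gamma)^2}\Big\{&\sigma_{ij}\sigma_{kl}+\sigma_{jk}\sigma_{il}+\tau(\Sigma T\Sigma)\sigma_{ik}\sigma_{jl}\\&-\tau(\sigma_i\sigma_k^\top+\sigma_k\sigma_i^\top)\sigma_{jl}-\tau(\sigma_j\sigma_l^\top+\sigma_l\sigma_j^\top)\sigma_{ik}\Big\}.\end{aligned} \tag{4.3}$$

The proof occupies the Appendix.

**REMARKS.**

(1) Consistency is the only property of the starting value used here, as it is in the original argument. One may take the estimator of Section 3, or that of Wiens and Zheng wherever it is consistent.

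(2) The three conditions have a simple meaning: $\alpha$, $\beta$ and $\beta+2\gamma$ are the eigenvalues of $-J$. They belong to changes of location, of scale and of normalized scatter, respectively.

### 4.3. *Integrability When $r=\infty$.*

Wiens and Zheng state no integrability condition for this case. One is needed: for a Cauchy law and $a_0\equiv a_1\equiv1$, the constant $\beta$ is infinite. Condition (H3) is the usual hypothesis behind the mean-value argument which they invoke.

It holds if, for some $s\ge0$, we have $\mathscr E|X|^{2s}<\infty$ and
$$|a_j(z)|+(1+z)|a_j'(z)|\le C(1+z)^{(s-j-1)/2},\qquad j=0,1.$$
Indeed, $\psi$ and $\dot\psi$ are then $O((1+|x|)^s)$, uniformly near $\theta_0$. The case $s=0$ covers the Huber-type weights $a_0(z)=\min(1,c/\sqrt z)$ and $a_1(z)=\min(1,c/z)$, with no moment assumption.

## 5. APPENDIX: PROOF OF THEOREM 4.1

### 5.1. *One Identity.*

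For $A\in\mathcal S$ put
$$\Pi A=A-\tau(A)\Sigma,\qquad U=\Pi(ZZ^\top).$$
Since $\tau(\Sigma)=1$, $\Pi$ is the projection onto $\ker\tau$ which annihilates $\Sigma$. The score at the true value is
$$\psi(X;\theta_0)=(a_0(Q)Z,\ a_1(Q)U).$$

Let $f$ vanish beyond $r^2$. By (H1), an expectation containing the factor $f(Q)$ is unchanged by orthogonal transformations of $Y$. Thus, subject to integrability, terms odd in $Z$ have mean zero, and
$$\mathscr E[f(Q)ZZ^\top]=\mathscr E[f(Q)Y_1^2]\,\Sigma. \tag{5.1}$$
In particular $\mathscr E\psi(X;\theta_0)=0$.

The identity we need is the following. If $c=\mathscr E[f(Q)Y_1^2Y_2^2]$ converges absolutely, then
$$\mathscr E[f(Q)\,(Z^\top AZ)\,U]=2c\,\Pi(\Sigma A\Sigma)\qquad\text{for all }A\in\mathcal S. \tag{5.2}$$
It is the classical fourth-moment formula for spherical laws, taken modulo $\Sigma$, and in this form it can be checked at sight.

Put $B=\Sigma^{1/2}A\Sigma^{1/2}$. It suffices to show that
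$$\mathscr E[f(Q)(Y^\top BY)YY^\top]-2cB$$
is a multiple of $I$, for we may then multiply on both sides by $\Sigma^{1/2}$ and apply $\Pi$. For $B=I$ this follows from (5.1). For $B=uv^\top+vu^\top$ with $u,v$ orthonormal, rotate so that $u=e_1$, $v=e_2$ and $Y^\top BY=2Y_1Y_2$. Changes of sign annihilate every entry of the expectation except the $(1,2)$ and $(2,1)$ entries, which equal $2c$. The difference is therefore zero. These matrices $B$ span $\mathcal S$, since $u,v=(e_i\pm e_j)/\sqrt2$ gives $e_ie_i^\top-e_je_j^\top$. This proves (5.2).

### 5.2. *The Jacobian and the Covariance.*

The derivatives $\partial\psi_0/\partial V$ and $\partial\psi_1/\partial t$ at $\theta_0$ are odd in $Z$, and so have mean zero. The other two, in directions $h\in\mathbb R^m$ and $D\in\mathcal S$, are
$$\frac{\partial\psi_0}{\partial t}h=-2a_0'(Q)ZZ^\top\Sigma^{-1}h-a_0(Q)h,$$
$$\frac{\partial\psi_1}{\partial V}D=-a_1'(Q)(Z^\top\Sigma^{-1}D\Sigma^{-1}Z)\,U-a_1(Q)\tau(ZZ^\top)D.$$
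By (5.1) and (5.2),
$$-J(h,D)=(\alpha h,\ \beta D+2\gamma\,\Pi D).$$
So $-J$ is multiplication by $\alpha$ on $\mathbb R^m$, by $\beta$ on the line through $\Sigma$, and by $\beta+2\gamma$ on $\ker\tau$. These three subspaces decompose $\mathbb R^m\times\mathcal S$, and each is nonzero because $m>1$. The nonsingularity criterion follows.

Assume from now on that $J$ is nonsingular. Since $U\in\ker\tau$,
$$-J^{-1}\psi(X;\theta_0)=\left(\frac{a_0(Q)Z}{\alpha},\ \frac{a_1(Q)U}{\beta+2\gamma}\right). \tag{5.3}$$
The two components are uncorrelated, their product being odd in $Z$. By (5.1), the first has covariance $(\alpha_1/\alpha^2)\Sigma$.

For the second, note that $x^\top Ty=\tau(xy^\top+yx^\top)$. Hence $U_{jl}=Z^\top AZ$ with $2A=e_je_l^\top+e_le_j^\top-\sigma_{jl}T$, and (5.2) gives
$$\mathscr E[a_1^2(Q)\,U_{jl}\,U]=\gamma_1\,\Pi\big(\sigma_j\sigma_l^\top+\sigma_l\sigma_j^\top-\sigma_{jl}\Sigma T\Sigma\big).$$
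The $(i,k)$ entry of the right side is $\gamma_1$ times the expression in braces in (4.3). By the central limit theorem, it remains only to prove that the iteration converges and satisfies (4.2).

### 5.3. *The Iteration.*

We combine the envelope device of Wald (1949) with a standard estimate for Newton's method (cf. Ortega and Rheinboldt 1970). Put $G=J^{-1}F_n$. This leaves the iteration unchanged, and $G(\theta_0)=O_P(n^{-1/2})$.

The corners of $a_0$ and $a_1$ cause no difficulty. Along a segment in the parameter space, $q(x;\theta)$ is a rational function. It is therefore either constant or meets the corners finitely often. In both cases
$$G(\theta+d)-G(\theta)=\int_0^1\dot G(\theta+sd)\,d\;\mathrm ds. \tag{5.4}$$

Decrease $\delta_0$, if necessary, so that $V$ is positive definite whenever $|\theta-\theta_0|\le\delta_0$. For $\delta\le\delta_0$ let
$$\omega_\delta(x)=\sup_{|\theta-\theta_0|\le\delta}\|\dot\psi(x;\theta)-\dot\psi(x;\theta_0)\|.$$
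Almost surely $Q$ is not a corner, so $\mathscr E\omega_\delta(X)\to0$ as $\delta\downarrow0$, by dominated convergence. For fixed $\delta$, the ordinary law of large numbers gives
$$\sup_{|\theta-\theta_0|\le\delta}\|\dot G(\theta)-I\|\le\|\dot G(\theta_0)-I\|+\frac{\|J^{-1}\|}{n}\sum_i\omega_\delta(X_i)\ \xrightarrow{P}\ \|J^{-1}\|\,\mathscr E\omega_\delta(X).$$
Let $N$ be the closed ball about $\theta_0$ of radius $9|\theta_1-\theta_0|+4|G(\theta_0)|$. This radius tends to zero in probability, and so
$$\eta_n=\sup_N\|\dot G-I\|\xrightarrow{P}0 .$$

Work on the event that the radius is at most $\delta_0$ and $\eta_n\le\frac18$. On $N$ we then have $\|\dot G^{-1}\|\le2$, and any two values of $\dot G$ differ by at most $\frac14$. Write $d_k=-\dot G(\theta_k)^{-1}G(\theta_k)$ for the Newton step. If $\theta_k\in N$, then $|d_k|\le2|G(\theta_k)|$. If also $\theta_{k+1}\in N$, then by (5.4)
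$$|G(\theta_{k+1})|=\Big|\int_0^1\{\dot G(\theta_k+sd_k)-\dot G(\theta_k)\}d_k\,\mathrm ds\Big|\le\tfrac14|d_k|\le\tfrac12|G(\theta_k)|.$$
Thus, as long as $\theta_1,\dots,\theta_k$ lie in $N$,
$$|d_1|+\dots+|d_k|\le4|G(\theta_1)|\le4|G(\theta_0)|+8|\theta_1-\theta_0|,$$
which places $\theta_{k+1}$ in $N$ as well. By induction the iterates stay in $N$. Their steps are summable and $G(\theta_k)\to0$, so they converge to a point $\hat\theta\in N$ with $G(\hat\theta)=0$.

Finally, apply (5.4) between $\theta_0$ and $\hat\theta$:
$$|\hat\theta-\theta_0+G(\theta_0)|\le\eta_n|\hat\theta-\theta_0| .$$
This implies $|\hat\theta-\theta_0|\le2|G(\theta_0)|$, and so the left side is at most $2\eta_n|G(\theta_0)|=o_P(n^{-1/2})$. In view of (5.3), this is (4.2). ∎
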